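# Sliding Window Diameter in a Known Metric Space: Input Points Suffice up to Squaring the Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen-Addad, Schwiegelshohn and Sohler showed that 3 is the best small-space ratio for the diameter of a sliding window, provided that the algorithm can only keep input points and query their distances. We ask how much more an arbitrary sketch can achieve in a particular space. Throughout, algorithms have free read-only access to the space, and $\alpha$ is the aspect ratio.

Suppose that a randomized algorithm estimates the diameter of the last $N$ points within a factor $c\le 2$ using $s$ bits, where $s$ is at most a small constant fraction of $N$. We prove that a deterministic algorithm storing $O(s^2\varepsilon^{-1}\log\alpha)$ input points then achieves ratio $(1+\varepsilon)\min\{c^2,c+1\}$ in the same space, for every window size. The proof goes through the length of the longest ladder in the space. As a guarantee in terms of ladders, the factor $\min\{c^2,c+1\}$ is optimal for algorithms that store input points.

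For weighted $K_h$-minor-free graphs we obtain a $(1+\varepsilon)$-approximation of the diameter with $2^{(h/\varepsilon)^{O(h)}}\log\alpha$ points. We obtain the same ratio for $k$-center, with arbitrary vertices as centers, using $(k+1)^{(h/\varepsilon)^{O(h)}}\log\alpha$ points. On a graph class with arbitrary edge lengths that excludes no minor, diameter algorithms storing few input points cannot beat 3.

**Keywords and phrases** Streaming, Sliding Windows, Diameter, k-Center, Ladders

## 1 Introduction

Many streams consist of points of one fixed metric space, such as positions in a road network, and only the $N$ most recent points matter. The diameter and the $k$-center cost are basic measures of such a window.

Cohen-Addad, Schwiegelshohn and Sohler [5] gave a $(3+\varepsilon)$-approximation for the diameter in every metric, and showed that ratios below 3 require memory polynomial in $N$. Their lower bound assumes that the algorithm cannot create new points. As they note, a Euclidean algorithm could keep means or projections instead. More generally, an algorithm designed for a given space could keep any randomized sketch. In this paper we ask what that freedom is worth. If a space admits a good sketch, how well can a deterministic algorithm do in the same space while keeping only input points?

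### Our Contribution

We show that the ratio is at most squared. Put

$$\mu(c)=\min\{c^2,\;c+1\}\qquad(1\le c\le 2).$$

Suppose that, for a single window size $N$, some randomized sketch estimates the diameter within a factor $c$ using $s\le\delta N$ bits, where $\delta$ is an absolute constant. Then, for all window sizes, a deterministic algorithm storing $O(s^2\varepsilon^{-1}\log\alpha)$ input points reports a $(1+\varepsilon)\mu(c)$-approximate farthest pair (Corollary 11).

Both algorithms are governed by one number $L(c)$, the length of the longest *narrow $c$-ladder* in the space. Ratio $c$ requires $\Omega(\min\{L(c),N\})$ bits (Theorem 10). Ratio $(1+\varepsilon)\mu(c)$ is achievable with $O(L(c)^2\varepsilon^{-1}\log\alpha)$ points (Theorem 6). The triangle inequality gives $L(2)=1$ in every space, which recovers the ratio $\mu(2)=3$ of [5]. For each $c\in(1,2]$ we construct a space with $L(c)=1$ in which beating $\mu(c)$ requires storing $\Omega(N^{1/3})$ input points (Theorem 12). We do not know whether the full loss is necessary when one starts from a sketch rather than from a bound on ladders.

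Near $c=1$ we obtain approximation schemes. In graphs that exclude a fixed minor, planar graphs included, both diameter and $k$-center have $(1+\varepsilon)$-approximations whose memory is independent of $N$ and of the size of the graph (Theorem 9). Centers may be arbitrary vertices. To our knowledge, the best previous ratios with such memory were $3+\varepsilon$ and $4+\varepsilon$, even for planar graphs.

For algorithms that store input points this gives a dichotomy. On a class of graphs with arbitrary edge lengths, the threshold for the diameter is 1 if the class excludes a minor and 3 otherwise (Corollary 13). Our dependence on $\varepsilon$ and $k$ has the right form (Theorems 14 and 15).

There are two limitations. First, our algorithms consult the space itself, and this is unavoidable: with only a distance oracle for stored points, the barrier of 3 holds already in planar graphs. Second, Corollary 11 has no analogue for $k$-center in arbitrary spaces (Theorem 16).

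### Techniques

We let a set $S$ stand in for a point $x$ if every ball of the space that contains $S$ also contains $x$ after a slight enlargement. A greedy algorithm for this relation builds a ladder, so it selects few points. However, the relation is not transitive, and the enlargements multiply whenever a representative is replaced.

To limit every point to two enlargements we use the scheme of Giliberti, Hajiaghayi and Monemizadeh [8], in which forward greedy scans are pruned by a backward scan. They apply it to the relation "$x$ is within distance $2r$ of $S$". We run it on the relation above, and combine it with certificate pairs as in [5] so that only ladders of small diameter arise. These are precisely the ladders from which an adversary can build a hard stream for every sketch. The link between the two directions gives our main result.

### Related Work

**Diameter.** Feigenbaum et al. [7] and Chan and Sadjad [4] gave approximation schemes for windows in fixed dimension, and Pellizzoni et al. [15] treated doubling metrics. Blank et al. [2] extended the ratio $3+\varepsilon$ to arbitrary expiration times and improved it in Euclidean space. Giliberti et al. [9] determined the optimal ratio for Euclidean enclosing balls. Khanna et al. [11] studied known finite metrics in dynamic streams. Our question is similar in spirit to the reduction of turnstile algorithms to linear sketches by Li, Nguyen and Woodruff [14].

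**k-Center.** Guha [10] showed that 2 is the threshold for insertion-only streams. For windows, the ratio $6+\varepsilon$ of [5] was improved to $4+\varepsilon$ in [8], which also proves that this is optimal for memory independent of $N$ in the oracle model.

**Ladders.** Fabiański et al. [6] used semi-ladders to analyze greedy algorithms on graphs. Abbasi et al. [1] introduced the metric version, the $\varepsilon$-scatter dimension. Bourneuf and Pilipczuk [3] bounded it in minor-free graphs and derived static $k$-center coresets. Kluk et al. [12] found static farthest neighbor coresets of size $\mathrm{poly}(1/\varepsilon)$ in planar graphs. In contrast, Theorem 14 shows that windows need space $2^{\Omega(1/\varepsilon)}$.

Section 2 fixes the model. Sections 3 and 4 give the algorithms for diameter and $k$-center. Section 5 proves the lower bounds and deduces the simulation of sketches.

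## 2 Preliminaries

Let $(X,\mathrm{dist})$ be a metric space, and write $\mathrm{dist}(x,C)=\min_{y\in C}\mathrm{dist}(x,y)$ for finite $C$. An *item* is an occurrence $p$ of a point in the stream, with arrival time $\mathrm{time}(p)\in\{1,2,\dots\}$. The window at time $t$ consists of the items with $t-N<\mathrm{time}(p)\le t$. Nonzero distances between items lie in $[1,\alpha]$ for a known $\alpha\ge2$, and $0<\varepsilon\le1$. Graphs are connected, have positive edge lengths, and carry the shortest path metric.

Algorithms may depend on $X$, whose read-only description is not charged. We consider two kinds.

- A *sketch* is an arbitrary streaming algorithm, with memory measured in bits. It *$c$-estimates* the diameter $D$ of the window if it outputs a number in $[D/c,D]$.
- A *point-storing* algorithm holds a set of items, and can add an item only when it arrives. For the diameter it must report two held items of the window. As in [5], lower bounds count only these items and allow unlimited other memory. Our algorithms keep only $O(1)$ timestamps and counters per item.

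A randomized algorithm must be correct with probability at least $2/3$ on each fixed stream at each fixed time.

**Definition 1.** A *$(c,k)$-ladder* of length $n$ and width $r>0$ consists of points $x_1,\dots,x_n\in X$ and sets $C_2,\dots,C_n\subseteq X$ of at most $k$ points each, such that for all $i\geq 2$

$$\mathrm{dist}(x_j,C_i)\le r\quad(j<i),\qquad \mathrm{dist}(x_i,C_i)>cr .$$

It is a *narrow $c$-ladder* if each $C_i$ is a single point $y_i$ and $\mathrm{dist}(x_i,x_j)\le r$ for all $i,j$. We write $L_k(c)$ and $L(c)$ for the suprema of the lengths of $(c,k)$-ladders and of narrow $c$-ladders.

Clearly $L(c)\le L_1(c)$. Also $L(2)=1$, since a narrow ladder has $\mathrm{dist}(y_2,x_2)\le\mathrm{dist}(y_2,x_1)+\mathrm{dist}(x_1,x_2)\le2r$.

Fix $k$, with $k=1$ for the diameter. For $0<a\le b$, a nonempty set $S$ *$(a,b)$-covers* $x$ if every nonempty $C\subseteq X$ with $|C|\le k$ satisfies

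$$\max_{z\in S}\mathrm{dist}(z,C)\le a\ \Longrightarrow\ \mathrm{dist}(x,C)\le b .$$

The empty set covers nothing. A list is *$(a,b)$-greedy* if no entry is $(a,b)$-covered by the entries before it. Three facts are immediate.

- A set covers its own members, and enlarging a set preserves covering.
- If $T$ $(r_0,r_1)$-covers every point of $S$ and $S$ $(r_1,r_2)$-covers $x$, then $T$ $(r_0,r_2)$-covers $x$.
- An $(a,ca)$-greedy list is the point sequence of a $(c,k)$-ladder of width $a$.

## 3 The Metric Diameter Problem

We first describe a histogram that serves both problems. It has three radii $r_0\le r_1\le r_2$ and a cutoff $\tau$, initially 0. The items newer than $\tau$ are divided into time intervals called *buckets*.

For a bucket $B$ we store its endpoints and a list $W(B)$, its *guard*. The guard stands in for the items of $B$ and does not expire before them. An *open* bucket also has a list $G(B)$, its *scan*, from which future guards are computed. A bucket is closed when the cutoff enters it, so only the oldest bucket can be closed.

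```
Algorithm 1  Histogram with radii r0 ≤ r1 ≤ r2
 1: procedure CUT(τ')
 2:    τ ← max{τ, τ'}; delete all buckets that end at or before τ
 3:    if a bucket starts at or before τ then
 4:       let it start at τ+1, close it, and delete its scan
 5: procedure INSERT(p)
 6:    for all open buckets B do
 7:       if G(B) does not (r1,r2)-cover p then append p to G(B)
 8:    create an open bucket containing only p, with G = W = (p)
 9:    let B_1,...,B_m be the open buckets, oldest first
10:    R_{m+1} ← empty list
11:    for j = m down to 1 do
12:       R_j ← R_{j+1}
13:       for all x in G(B_j) do
14:          if R_j does not (r0,r1)-cover x then append x to R_j
15:    if R_j = R_{j+2} for some j ≤ m−1 then
16:       for one such j, replace B_j and B_{j+1} by their union,
          an open bucket with G = G(B_j) and W = R_{j+2}
```

**Invariant 1.** Every bucket $B$ satisfies the following.

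a) No item of $W(B)$ is older than the last item of $B$, and $W(B)$ $(r_0,r_2)$-covers every item of $B$.

b) If $B$ is open, no item of $G(B)$ is older than the first item of $B$, and $G(B)$ $(r_1,r_2)$-covers every item inserted since the start of $B$.

c) The guard is $(r_0,r_1)$-greedy. The scan, if present, is $(r_1,r_2)$-greedy.

**Lemma 2.** *Both procedures preserve Invariant 1. In particular, all items in guards and scans are newer than $\tau$.*

*Proof.* CUT changes no guard and no surviving scan, and a bucket that loses its first item is closed. Lines 6–7 restore b) for the existing buckets, and the bucket created in line 8 satisfies all three conditions.

Consider a merge in line 16. The union starts where $B_j$ started, so b) is inherited. Each $R_i$ is $(r_0,r_1)$-greedy by line 14, which gives c).

The list $R_{j+2}$ consists of items from scans of buckets after $B_{j+1}$. By b), these items are newer than the whole union. Moreover $R_{j+2}=R_j$, and $R_j$ $(r_0,r_1)$-covers every item of $G(B_j)$. By b), that scan $(r_1,r_2)$-covers every item of the union. Composing the two statements gives a). ∎

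**Lemma 3.** *If no scan and no list $R_j$ ever has more than $L$ entries, then Algorithm 1 stores $O(L^2)$ items.*

*Proof.* We claim that at most $2L+1$ buckets are open after each insertion. By induction, $m\le 2L+2$ in line 9. If $m=2L+2$, then $R_1,R_3,\dots,R_{2L+3}$ are $L+2$ nested lists with lengths in $\{0,\dots,L\}$. Two consecutive ones coincide, and a merge takes place.

Hence there are $O(L)$ buckets, each storing at most $2L$ items. The lists $R_j$ are all prefixes of $R_1$. ∎

Now fix $c\in[1,2]$, write $\mu=\mu(c)$, and let $\gamma>0$ be an estimate of the diameter. Algorithm 2 maintains a certificate pair at distance more than $\gamma$. A window containing the older item of this pair needs no further evidence, so the histogram is cut at that item.

```
Algorithm 2  Sliding window algorithm for (γ, μγ)-gap diameter
 1: start Algorithm 1 with k = 1 and radii (γ, cγ, μγ)
 2: for all items p of the stream do
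 3:    if some item in a guard or scan has distance > γ from p then
 4:       q ← the newest such item
 5:       certificate ← (q,p); CUT(time(q))
 6:    CUT(time(p) − N)
 7:    discard the certificate if its older item has expired
 8:    INSERT(p)
```

**Lemma 4.** *In Algorithm 2, every scan and every list $R_j$ has at most $L(c)$ entries.*

*Proof.* By Lemma 2, every item in a guard or scan at the start of line 8 is within $\gamma$ of $p$. By induction, the items in guards and scans therefore have pairwise distances at most $\gamma$.

Each $R_j$ is a $(\gamma,c\gamma)$-greedy list of such items, so it forms a narrow $c$-ladder of width $\gamma$. If $\mu=c^2$, each scan likewise forms a narrow $c$-ladder of width $c\gamma$. If $\mu=c+1$, the first item of a scan $(c\gamma,(c+1)\gamma)$-covers every point within $\gamma$ of it, by the triangle inequality. In this case the scan has one entry. ∎

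**Lemma 5.** *If the window at time $t$ has diameter more than $\mu\gamma$, then Algorithm 2 holds a certificate inside the window.*

*Proof.* Let $u,v$ be items of the window with $\mathrm{time}(u)<\mathrm{time}(v)$ and $\mathrm{dist}(u,v)>\mu\gamma$. Consider the cutoff $\tau$ just before $v$ is processed.

Suppose that $\mathrm{time}(u)\le\tau$. Since $u$ has not expired by time $t$, this cutoff was set in line 5. So a certificate $(q,p)$ with $\mathrm{time}(q)\ge\mathrm{time}(u)$ has already been found.

Otherwise $u$ lies in a bucket $B$, and $W(B)$ $(\gamma,\mu\gamma)$-covers $u$. Taking $C=\{v\}$ in the definition of covering shows that some $w\in W(B)$ has $\mathrm{dist}(w,v)>\gamma$. Line 4 then selects $q$ with $\mathrm{time}(q)\ge\mathrm{time}(w)\ge\mathrm{time}(u)$.

By Lemma 2, a certificate is only ever replaced by one whose older item is newer. Thus, in both cases, a certificate is present and unexpired at time $t$. ∎

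**Theorem 6.** *Let $c\in[1,2]$ and let $X$ be a known space with $L(c)<\infty$. For every window size, a deterministic point-storing algorithm computes a $(1+\varepsilon)\mu(c)$-approximation of the diameter using $O(L(c)^2\varepsilon^{-1}\log\alpha)$ items.*

*Proof.* Run Algorithm 2 for $\gamma_i=(1+\varepsilon)^{i-1}/\mu$, where $0\le i\le\lceil\log_{1+\varepsilon}\alpha\rceil$. Report the certificate of largest distance, or the newest item twice if there is none.

If the diameter $D$ is positive, let $i=\lceil\log_{1+\varepsilon}D\rceil$. Then $\mu\gamma_i<D\le(1+\varepsilon)\mu\gamma_i$, and Lemma 5 gives a pair at distance more than $D/((1+\varepsilon)\mu)$. Lemmas 3 and 4 give the space bound. ∎

**Remark.** The algorithm need not know $L(c)$. For finite $X$, covering can be tested by enumerating $X$, so an update takes $O(L(c)^3|X|)$ distance evaluations per estimate $\gamma$. For time-based windows, line 6 cuts at the newest expired item.

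## 4 The k-Center Problem

In this section $X$ is finite and centers may be arbitrary points of $X$. For a window $P$, let $\mathrm{OPT}$ be the minimum of $\max_{p\in P}\mathrm{dist}(p,C)$ over all $C\subseteq X$ with $1\le|C|\le k$.

### An Algorithm for Spaces with Short Ladders

No certificates are needed here, because we solve the problem on the guards.

**Theorem 7.** *Let $X$ be a known finite space and $c\ge1$. For every window size, a deterministic algorithm storing $O(k+L_k(c)^2\varepsilon^{-1}\log\alpha)$ items computes $k$ centers in $X$ of cost at most $(1+\varepsilon)c^2\,\mathrm{OPT}$. It also estimates $\mathrm{OPT}$ within the same factor.*

*Proof.* Keep the latest occurrences of the $k+1$ most recent distinct points. They reveal whether the window has at most $k$ distinct points, and in that case they give a solution of cost 0. Otherwise two distinct points share an optimal center, so $1/2\le\mathrm{OPT}\le\alpha$.

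For each $\gamma=(1+\varepsilon)^i/2$ with $0\le i\le\lceil\log_{1+\varepsilon}2\alpha\rceil$, run Algorithm 1 with radii $(\gamma,c\gamma,c^2\gamma)$. On the arrival of $p$, call CUT$(\mathrm{time}(p)-N)$ and then INSERT$(p)$. Every scan and every list $R_j$ forms a $(c,k)$-ladder, so Lemma 3 gives the space bound.

To answer a query, find the least $\gamma$ for which some set $C$ of at most $k$ points is within distance $\gamma$ of every guard item of that instance. Report $C$ and the estimate $c^2\gamma$. All guard items lie in the window, so every $\gamma\ge\mathrm{OPT}$ qualifies, and the chosen value is at most $(1+\varepsilon)\mathrm{OPT}$. Every item of the window lies in a bucket. By Invariant 1.a), it is within $c^2\gamma$ of $C$. ∎

The covering tests and the query enumerate $k$-tuples of points. We do not optimize this running time.

### A (1+ε)-Approximation for Minor-Free Graphs

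We use the following result of Bourneuf and Pilipczuk [3, Corollary 1.11]. Let $H$ be a weighted $K_h$-minor-free graph, let $R>\rho>0$, and put

$$w=\binom{h-2+2\lceil 4hR/\rho\rceil}{h-1}\,(12+8R/\rho)\,(h-1).$$

Let $A$ be a set of at least $(2mw)^{w+1}$ vertices with pairwise distances more than $\rho$. Then there is a family $\mathcal Z$ of at most $w$ vertex sets, each of diameter at most $\rho$, such that some $m$ vertices of $A\setminus\bigcup\mathcal Z$ have pairwise distances more than $R$ in $H-\bigcup\mathcal Z$.

The next lemma is implicit in their coreset construction. We include the argument for completeness.

**Lemma 8.** *In a weighted $K_h$-minor-free graph, $L_k(1+\varepsilon)\le(k+1)^{(h/\varepsilon)^{O(h)}}$.*

*Proof.* Consider a $(1+\varepsilon,k)$-ladder of width $r$. For $j<i$ we have $\mathrm{dist}(x_i,x_j)\ge\mathrm{dist}(x_i,C_i)-\mathrm{dist}(x_j,C_i)>\varepsilon r$. Put $\rho=\varepsilon r/2$ and $R=2r$, so that $w=(h/\varepsilon)^{O(h)}$. Let $m=(k+2)\lceil2/\varepsilon+3\rceil^w$.

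Suppose that the ladder has length at least $(2mw)^{w+1}$, and apply the cited result to its points. The *profile* of a point $x$ records, for each $Z\in\mathcal Z$, the value $\lceil\mathrm{dist}(x,Z)/\rho\rceil$ if $\mathrm{dist}(x,Z)\le r$, and $\infty$ otherwise. Among the $m$ separated points, some $k+2$ have the same profile. Let $x_i$ be the one of largest index.

The other $k+1$ points are within $r$ of $C_i$, so two of them are within $r$ of the same $y\in C_i$. These two are more than $2r$ apart in $H-\bigcup\mathcal Z$. Hence, for one of them, say $x_j$, a shortest path to $y$ contains a vertex $z$ of some $Z\in\mathcal Z$. Since $x_i$ and $x_j$ have the same profile,

$$\mathrm{dist}(x_i,y)\le\mathrm{dist}(x_i,Z)+\rho+\mathrm{dist}(z,y)\le\mathrm{dist}(x_j,z)+2\rho+\mathrm{dist}(z,y)\le(1+\varepsilon)r .$$

This contradicts the definition of a ladder. So the length is below $(2mw)^{w+1}$, which is within the claimed bound. ∎

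We apply Theorems 6 and 7 with $c=1+\varepsilon/7$ and accuracy $\varepsilon/7$. Since $(1+\varepsilon/7)^3\le1+\varepsilon$, we obtain the following.

**Theorem 9.** *In a known weighted $K_h$-minor-free graph, deterministic sliding window algorithms compute a $(1+\varepsilon)$-approximation of*

1. *the diameter, storing $2^{(h/\varepsilon)^{O(h)}}\log\alpha$ items;*
2. *$k$-center with arbitrary vertices as centers, storing $(k+1)^{(h/\varepsilon)^{O(h)}}\log\alpha$ items.*

## 5 Lower Bounds

We first show that a narrow ladder is an obstacle for every algorithm. In the INDEX problem, Alice has $m$ bits and sends one message to Bob, who must output a bit whose position only he knows. Success probability $2/3$ requires $\Omega(m)$ bits of communication, even with shared randomness [13].

**Theorem 10.** *Let $X$ contain a narrow $c$-ladder of length $n\ge2$, and let $N\ge3$. Every randomized sketch that $c$-estimates the diameter uses $\Omega(\min\{n,N\})$ bits. Every randomized point-storing $c$-approximation holds $\Omega(\min\{n,N\})$ items.*

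*Proof.* Let $r$ be the width of the ladder and $m=\min\{\lfloor n/2\rfloor,N-1\}$. For $i=m,m-1,\dots,1$, Alice inserts $x_{2i}$ if her $i$th bit is 1 and $x_{2i-1}$ otherwise. She then sends the state of the sketch.

To learn bit $i$, Bob inserts $N-i\ge1$ copies of $y_{2i}$. The window now consists of these copies and Alice's last $i$ items. If the bit is 1, the diameter exceeds $cr$, so the estimate exceeds $r$. If it is 0, all ladder points in the window have index below $2i$, and the diameter is at most $r$. Thus the sketch solves INDEX.

For the second claim, let $m=\min\{n,N-1\}$. Insert $x_m,\dots,x_1$, followed by $N-i$ copies of $y_i$ for a uniformly random $i\in\{2,\dots,m\}$. The diameter exceeds $cr$, and every pair in the window at distance more than $r$ contains $x_i$. So, before the first copy of $y_i$ arrives, the algorithm holds at least $\frac23(m-1)$ items in expectation. ∎

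This completes the proof of our main result.

**Corollary 11.** *There is an absolute constant $\delta>0$ with the following property. Let $X$ be a known space with nonzero distances in $[1,\alpha]$, and let $c\in[1,2]$. Suppose that, for some $N\ge3$, a randomized sketch $c$-estimates the diameter on all streams in $X$ using $s$ bits, where $1\le s\le\delta N$. Then, for every window size, a deterministic point-storing algorithm achieves ratio $(1+\varepsilon)\min\{c^2,c+1\}$ with $O(s^2\varepsilon^{-1}\log\alpha)$ items.*

*Proof.* Choose $\delta$ smaller than the constant in Theorem 10. Then $L(c)<N$, and the same theorem gives $L(c)=O(s)$. Apply Theorem 6. ∎

Next we show that the factor $\mu(c)$ in Theorem 6 is optimal. We adapt the instance of [5], in which every block of the stream hides one point. Since the algorithm now knows the space, all choices of hidden points must coexist in it. We arrange them in a tree, a device also used in [9].

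**Theorem 12.** *For every $c\in(1,2]$ there is a space with nonzero distances $1$, $c$ and $\mu(c)$, and with $L(c)=1$, in which every point-storing algorithm of ratio less than $\mu(c)$ holds $\Omega(\sqrt N)$ items if it is deterministic, and $\Omega(N^{1/3})$ items if it is randomized.*

*Proof.* Write $\mu=\mu(c)$. The points are the nonempty finite words over the positive integers, together with a point $y_{\sigma,\ell}$ for every word $\sigma$ and every $1\le\ell\le|\sigma|$. The distances are as follows.

- Words $u,v$ with $|u|\le|v|$ have distance 1 if $u$ is not a prefix of $v$, but becomes one when its last letter is removed.
- The point $y_{\sigma,\ell}$ has distance $\mu$ from $\sigma_1\cdots\sigma_\ell$.
- The point $y_{\sigma,\ell}$ has distance 1 from $\sigma_1\cdots\sigma_{i-1}e$ whenever $\ell<i\le|\sigma|$ and $e$ is a letter other than $\sigma_i$.
- All other pairs of distinct points have distance $c$.

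Every point at distance 1 from $y_{\sigma,\ell}$ properly extends $\sigma_1\cdots\sigma_\ell$, and so has distance $c$ from that word. Hence no triangle has sides $1,1,\mu$. Since $c\le2$ and $\mu\le c+1$, the triangle inequality holds.

Suppose that $x_1,x_2,y_2$ form a narrow $c$-ladder of width $r$. These points are distinct, so $r\ge1$. Then $\mathrm{dist}(x_2,y_2)>c$, so this distance is $\mu$. From $cr<\mu\le c^2$ we get $r<c$. The other two sides therefore equal 1, which is impossible. Thus $L(c)=1$.

Let the algorithm hold at most $s\ge1$ items, and take integers $a,b$ with $ab<N$. For a word $\sigma\in\{1,\dots,a\}^b$, the stream begins with $b$ blocks. Block $i$ lists the words $\sigma_1\cdots\sigma_{i-1}e$ for $e=1,\dots,a$. Its *hidden point* is $f_i=\sigma_1\cdots\sigma_i$. We then choose $\ell\le b$ and insert copies of $y_{\sigma,\ell}$ until the window starts with block $\ell$. This window has diameter $\mu$.

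The point $y_{\sigma,\ell}$ and the non-hidden points of the blocks after $\ell$ have pairwise distances 1. So the algorithm fails unless one of two events occurs:

1. Some $f_i$ is held at the end of block $i$.
2. Some item of block $\ell$ is held at the end of block $b$.

The stream up to the end of block $i$ does not depend on $\sigma_i$, and the stream up to the end of block $b$ does not depend on $\ell$. Against a deterministic algorithm, take $a=b=s+1$ and choose the letters and $\ell$ so as to avoid both events. This shows $N\le(s+1)^2$.

Against a randomized algorithm, take $b=8s$ and $a=64s^2$, and choose $\sigma$ and $\ell$ uniformly at random. The events have probabilities at most $bs/a=1/8$ and $s/b=1/8$. This shows $N\le512s^3$. ∎

**Corollary 13.** *Let $\mathcal G$ be a class of graphs that may be given arbitrary edge lengths. If $\mathcal G$ excludes some $K_h$ as a minor, then a point-storing algorithm approximates the diameter within $1+\varepsilon$ using a number of items that depends only on $h$, $\varepsilon$ and $\alpha$. Otherwise, for all $\varepsilon$ and $N$, there is a weighted graph from $\mathcal G$ on which every randomized point-storing $(3-\varepsilon)$-approximation holds $\Omega(N^{1/3})$ items, even for $\alpha=4$.*

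*Proof.* The first claim is Theorem 9. For the second, take $c=2$ in Theorem 12, and let $Y$ be the finite set of points that can occur in its hard streams for window size $N$. Choose a graph in $\mathcal G$ with a $K_{|Y|}$ minor. Represent each point of $Y$ by a vertex in its own branch set.

Give spanning trees of the branch sets total length at most $\eta\le1$. For distinct $u,v\in Y$, give one edge between their branch sets length $\mathrm{dist}(u,v)$. Give all other edges length 4. The distance between the representatives of $u$ and $v$ then lies in $[\mathrm{dist}(u,v),\mathrm{dist}(u,v)+\eta]$. The proof of Theorem 12 applies once $3/(1+\eta)>3-\varepsilon$. ∎

**Remark.** Theorem 9 requires knowledge of the graph. If an algorithm sees only distances between held items, as in [5], then any ratio below 3 needs $\Omega(\sqrt N)$ items even on planar graphs.

To see this, take $b$ blocks of $b$ points, with $b^2<N$. Choose a random block $\ell<b$ and a random point $f$ in it. Join all points other than $f$ to a hub by edges of length $1/2$. Using unit edges, join $f$ to the other points of the first $\ell$ blocks, and join a new point $y$ to all points of the later blocks. This graph is planar, and $\mathrm{dist}(f,y)=3$. Stream the blocks, followed by copies of $y$ until the window starts with block $\ell$.

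Unless $f$ is held at the end of its block, the execution before $y$ arrives coincides with the execution on the uniform metric. With $s$ items of memory, the probability that the latter execution holds $f$ at that moment, or holds an item of block $\ell$ after block $b$, is at most $s/b+s/(b-1)$. If neither happens, the reported pair has distance at most 1. A similar coupling is used for $k$-center in [8].

We next show that the memory in Theorem 9 cannot be polynomial in $1/\varepsilon$.

**Theorem 14.** *Fix an integer $g\ge1$ and let $\varepsilon$ be sufficiently small. There is a graph of treewidth at most $2g+2$ on which $(1+\varepsilon)$-approximating the diameter requires space $\Omega(\min\{N,2^{\Omega(\varepsilon^{-g})}\})$. There is a planar graph on which it requires space $\Omega(\min\{N,2^{\Omega(1/\varepsilon)}\})$. The bounds hold for randomized sketches in bits and for randomized point-storing algorithms in items, with $\alpha=O(1/\varepsilon)$.*

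*Proof.* For integers $g,q\ge1$ and $0<\eta<1/(q+2)$, there is a weighted graph of treewidth at most $2g+2$ with $L_1(1+\eta)\ge2^{\binom{g+q}{g}}$ [3, Theorem 1.4]. A construction of Sokołowski [16] gives planar graphs with $L_1(1+\eta)\ge2^{\Omega(1/\eta)}$; see also [12]. We use $\eta=2\varepsilon$ and $q=\lceil1/\eta\rceil-3$.

Take such a ladder, with length $n$, width $r$ and $C_i=\{y_i\}$. The points $x_1,\dots,x_{n-1}$ are within $r$ of $y_n$, so their pairwise distances are at most $2r$. Attach a new leaf $y_i'$ to each $y_i$ by an edge of length $r$. This preserves planarity and the treewidth bound.

Now $\mathrm{dist}(y_i',x_j)\le2r$ for $j<i$, while $\mathrm{dist}(y_i',x_i)>(1+\varepsilon)\cdot2r$. So we have a narrow $(1+\varepsilon)$-ladder of length $n-1$, and Theorem 10 applies. In its hard streams all nonzero distances lie between $2\varepsilon r$ and $4r$. ∎

We close with two results on $k$-center. The first shows that the exponent of $k$ must grow with $1/\varepsilon$, already on trees.

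**Theorem 15.** *Let $d\ge1$ and $b\ge2$ be integers, let $k=d(b-1)$, and let $N\ge b^d+k$. There is a weighted tree on which every randomized sketch that estimates $\mathrm{OPT}$ within a factor less than $1+1/d$ uses $\Omega(b^d)$ bits. Note that $b^d>(k/d)^d$.*

*Proof.* Start with a complete $b$-ary tree of depth $d$ with unit edges, and call its leaves *sites*. For each non-root vertex $v$ of height $i$, attach a vertex $y_v$ to $v$ by an edge of length $d-i$. Then attach a vertex $z_v$ to $y_v$ by an edge of length $d$.

Alice inserts a set of sites. To learn whether it contains the site $x$, Bob inserts $z_v$ for each of the $k$ siblings $v$ of the vertices on the path from the root to $x$. No item expires.

Every site other than $x$ lies below one of these siblings $v$, at distance $d$ from $y_v$. So $\mathrm{OPT}\le d$ if $x$ is absent. If $x$ is present, then $x$ and Bob's points are $k+1$ points with pairwise distances at least $2d+2$, and $\mathrm{OPT}\ge d+1$. Thus the sketch solves INDEX. ∎

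The second shows that Corollary 11 does not extend to $k$-center, even for $k=1$. The example is a form of the missing item problem studied by Stoeckl [17].

**Theorem 16.** *For every even $N\ge4$ there is a space of aspect ratio 2 in which a randomized algorithm finds an optimal 1-center using $O(\log N)$ bits, while every deterministic algorithm of ratio less than 2 uses $\Omega(N)$ bits.*

*Proof.* Let $n=3N$ and take points $x_1,\dots,x_n,y_1,\dots,y_n$. Set $\mathrm{dist}(x_i,y_i)=2$ and $\mathrm{dist}(x_i,x_j)=2$ for $i\ne j$. All other nonzero distances are 1.

Constant windows are recognized from the last point and the length of its run. Any other window has $\mathrm{OPT}=1$, and $y_j$ is optimal whenever $x_j$ is absent. So a uniformly random $y_j$ is optimal with probability at least $2/3$.

Now consider a deterministic algorithm with $s$ bits, and let $m=N/2$. Feed it an $m$-subset of $\{x_1,\dots,x_n\}$ in increasing order. Some state is reached by at least a $2^{-s}$ fraction of these subsets. Their union $U$ satisfies $(|U|/n)^m\ge2^{-s}$, so $n-|U|\le ns/m=6s$.

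If $6s\le m$, continue from this state with all $x_j\notin U$. No item expires. Any center $x_j$ has cost 2. Any center $y_j$ has cost 2 on at least one of the streams that lead to this execution. Hence $s>N/12$. ∎
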